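\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\journalname{}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Probability of Solvability of a Polynomial Vector Optimization Problem with Any Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the existence of Pareto efficient solutions for $s$ polynomial objectives in $n$ variables whose leading terms are independent Kostlan forms of a fixed even degree $d\ge4$. The constraint set is closed, and its asymptotic cone contains every direction up to sign. We prove that, as $n\to\infty$ and uniformly in $s$, the logarithm of the probability of solvability is
$-s\kappa_+^2n^{d/2}/(2(d-1)!!)+o(n^{d/2+1})$,
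where $\kappa$ is the median of the best common rate of descent of the leading terms. We show that this logarithm has order $-n^{d/2+1}$ as long as $s$ stays a fixed proportion below a critical value of order $n$. We evaluate the constant for $s=o(n)$, and for $s$ proportional to $n$ in the limit of large degree. Finally, for $2\le s=O(n)$ we show that, conditionally on solvability, every objective is unbounded from below with probability tending to one.
\end{abstract}

\section{Introduction}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $S$ for the unit sphere of $\R^n$, and $\one=(1,\dots,1)$. Inequalities between vectors and the positive part $y_+$ are taken componentwise. Given a nonempty closed set $K\subseteq\R^n$ and polynomials $f_1,\dots,f_s$, consider
$$\mathrm{PVOP}(K,f):\qquad \R^s_+\text{-}\mathrm{Min}_{x\in K}\,f(x),\qquad f=(f_1,\dots,f_s).$$
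A point $x^*\in K$ is a \emph{Pareto efficient solution} if no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is a \emph{weak Pareto efficient solution} if no $x\in K$ satisfies $f_i(x)<f_i(x^*)$ for all $i$. The two solution sets are $SOL^s(K,f)$ and $SOL^w(K,f)$. The problem is \emph{solvable} if $SOL^s(K,f)\neq\emptyset$.

Without convexity, existence theorems rest on conditions at infinity. Kim, Pham and Tuyen \cite{KPT} used Palais--Smale type conditions, and Jiao, Lee and Pham \cite{JLP} used nondegeneracy at infinity. Hieu \cite{Hieu} introduced a regularity condition on the leading term of a scalar problem. Liu, Hu and Fang \cite{LHF} extended it to vector problems, derived Frank--Wolfe type theorems, and showed that the strongly regular problems form a nonempty open set. These works leave open how large the class of solvable problems is, how it grows with the number of objectives, and how much of it the regularity conditions describe.

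We answer these questions for the orthogonally invariant Gaussian measure on the leading terms $F=(F_1,\dots,F_s)$. We assume that all objectives have the same even degree $d\ge4$ and that the asymptotic cone of $K$ contains every direction up to sign. Let $\kappa$ be the median of $\max_{x\in S}\min_i(-F_i(x))$. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{intro}
\log\Prob\big(\mathrm{PVOP}(K,f)\text{ is solvable}\big)=-\frac{s\kappa_+^2}{2(d-1)!!}\,n^{d/2}+o(n^{d/2+1})
\end{equation}
as $n\to\infty$, uniformly in $s\ge1$. The first term on the right is the Gaussian cost of adding $\kappa_+|x|^d$ to every objective. The theorem says that no other change of the coefficients, even one adapted to the instance, achieves solvability at a lower cost to leading order. It includes the range where $s$ is proportional to $n$. There $\kappa$ is the optimal margin of a non-convex random system of inequalities, and the proof does not need its value.

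Some related probabilities are classical. For linear objectives on $\R^n$, Wendel's formula \cite{Wendel} gives the probability of solvability, with a transition at $s=2n$. For one quadratic objective on $\R^n$ it is $\exp(-(\frac14\log3+o(1))n^2)$; see Ben Arous and Guionnet \cite{BG} and Dean and Majumdar \cite{DM}. Blekherman \cite{Ble} estimated the volume radius of a base of the cone of nonnegative forms. A single Kostlan form is the Hamiltonian of a spherical spin glass, and Huang and Sellke \cite{HS} showed that lower deviations of its ground state energy have speed at least $n^2$.

Like \cite{HS}, which builds on an idea of Subag \cite{Sub}, we use many well-spread near-optimal points to resist perturbations. Producing such points by noise comes from the theory of disorder chaos \cite{Cha,DEZ}. We use Chatterjee's log-convexity argument \cite{Cha} and a differential inequality in the spirit of Lata{\l}a's argument \cite[Section 1.4]{Tal}, and we alternate the two to reach the precision needed here. The shift of the mean that appears is a form of entropic repulsion \cite{BDZ}.

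Section 2 collects notation and standard facts. Section 3 reduces solvability to the sign of a margin. Section 4 shows that common descent directions survive large perturbations. Section 5 proves \eqref{intro} and treats the whole subcritical range. Section 6 gives explicit rates and compares solvability with regularity. Section 7 concludes.

\section{Preliminaries}

The \emph{asymptotic cone} $K_\infty$ consists of all limits of $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. Let $\HH_e$ be the space of forms of degree $e$ on $\R^n$. We identify a form with a symmetric tensor, so that $P(x)=\langle P,x^{\otimes e}\rangle$, and we use the Frobenius (Bombieri) norm $\|P\|$. It satisfies $\|PQ\|\le\|P\|\|Q\|$. On $\HH_d^s$ we put $\|H\|^2=\sum_i\|H_i\|^2$. A \emph{Kostlan form} is a standard Gaussian vector in $\HH_d$; its covariance is $\langle x,y\rangle^d$.

The following assumption is in force from now on.

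\medskip\noindent
{\bf (A)} The degree $d\ge4$ is even and fixed. The forms $F_1,\dots,F_s\in\HH_d$ are independent Kostlan forms, and $f_i-F_i$ is an arbitrary polynomial of degree less than $d$, which may depend on $F$. The set $K$ is closed and $K_\infty\cup(-K_\infty)=\R^n$.
\medskip

For example, $K$ may be $\R^n$, $\mathbf{Z}^n$, a half-space, or the complement of a bounded open set. The law of $F$ is invariant under orthogonal maps of $\R^n$ and of $\R^s$. We write $p(n,s)$ for the probability that $\mathrm{PVOP}(K,f)$ is solvable. Constants $c,C>0$ may depend on $d$ but not on $n$ or $s$, and $n$ is always large. ``With high probability'' means with probability tending to one as $n\to\infty$.

Let $\sigma$ be the uniform probability measure on $S$. For even $k$ and $x\in S$,
\begin{equation}\label{beta}
\beta_k:=\int\langle x,y\rangle^k\,d\sigma(y)=\prod_{i=0}^{k/2-1}\frac{2i+1}{n+2i},
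\end{equation}
so $\beta_d\sim(d-1)!!\,n^{-d/2}$. For $H\in\HH_d$ put $\bar H=\int H\,d\sigma=\beta_d\langle H,|x|^d\rangle$. Then $|\bar H|\le\sqrt{\beta_d}\,\|H\|$, and $\bar F=(\bar F_1,\dots,\bar F_s)$ has the law $N(0,\beta_dI_s)$.

Let $e$ be even. On $S$, a form $P\in\HH_e$ is a sum of spherical harmonics $P_l$ of degrees $l=0,2,\dots,e$. By the Funk--Hecke formula, the kernel $\langle x,y\rangle^e$ acts on harmonics of degree $l$ as multiplication by
$$\lambda_{e,l}=\beta_e\prod_{i=0}^{l/2-1}\frac{e-2i}{n+e+2i}.$$
For a probability measure $\nu$ on $S$, let $\nu_l$ be the harmonic of degree $l$ with $\int Y\,d\nu=\int Y\nu_l\,d\sigma$ for all harmonics $Y$ of that degree. With $\|\cdot\|_q$ the norm of $L^q(\sigma)$,
\begin{equation}\label{FH}
\|P\|^2=\sum_l\lambda_{e,l}^{-1}\|P_l\|_2^2,\qquad \iint\langle x,y\rangle^e\,d\nu\,d\nu=\sum_l\lambda_{e,l}\|\nu_l\|_2^2 .
\end{equation}

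We also use the following facts.

\begin{itemize}
\item[(F1)] (Gaussian concentration \cite{Led}.) If $\Prob(F\in\mathcal A)\ge1/2$, then $\mathrm{dist}(F,\mathcal A)>t$ has probability at most $e^{-t^2/2}$. The same bound holds for a one-sided deviation by $t$ of a $1$-Lipschitz function from its median or mean.
\item[(F2)] If $s=O(n)$, then with high probability $|F|$ and the operator norms of $DF$ and $D^2F$ are at most $C\sqrt n$ on $\{|x|\le2\}$. This is the usual net argument \cite{Ver}, applied to the multilinear form $\langle a,F[x_1,\dots,x_d]\rangle$, whose variance at unit vectors is at most one.
\item[(F3)] (Hypercontractivity \cite{Jan,Bec}.) If $Z,Z'$ are standard Gaussian vectors with correlation $\varrho\in[0,1]$, then $\Prob(Z\in A,Z'\in A)\le\Prob(Z\in A)^{2/(1+\varrho)}$. A spherical harmonic $Y$ of degree $l$ satisfies $\|Y\|_q\le(q-1)^{l/2}\|Y\|_2$ for $q\ge2$.
\item[(F4)] (\cite[Theorem 2.12]{ABC}.) For a Kostlan form $G$, $n^{-1/2}\min_SG\to-E_d$ in probability. Here $E_d$ is the unique root $u>2\sqrt{(d-1)/d}$ of
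$$\frac{1+\log(d-1)-u^2}2+\frac1{2\pi}\int_{-2}^2\log\Big|u\sqrt{\tfrac d{d-1}}-t\Big|\sqrt{4-t^2}\,dt=0.$$
\end{itemize}

\section{The Regularity Margin}

\begin{definition}
The \emph{regularity margin} of $F\in\HH_d^s$ is
$$m(F)=\min_{x\in S}\max_{1\le i\le s}F_i(x).$$
We write $\kappa=\kappa(n,s)$ for the median of $-m(F)$.
\end{definition}

The first two parts of the next result use the arguments of \cite[Theorems 5.1 and 5.3]{LHF}.

\begin{proposition}\label{crit}
\begin{itemize}
\item[(i)] If $m(F)>0$, then for each $x_0\in K$ there is $x^*\in SOL^s(K,f)$ with $f(x^*)\le f(x_0)$.
\item[(ii)] If $m(F)<0$, then $SOL^w(K,f)=\emptyset$.
\item[(iii)] $m(F)=m^\flat+Z$, where $Z\sim N(0,\beta_d/s)$ is independent of $m^\flat$.
\end{itemize}
In particular the median $\kappa$ is unique, and $p(n,s)=\Prob(m(F)>0)$.
\end{proposition}
{\it Proof}
(i) If the closed set $\{x\in K:f(x)\le f(x_0)\}$ were unbounded, a limit $v$ of normalized points would satisfy $F(v)\le0$. So it is compact, and a minimizer of $\sum_if_i$ on it is Pareto efficient.

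(ii) Since $d$ is even, some $v\in K_\infty$ has $F_i(v)<0$ for all $i$. If $x_k\in K$, $t_k\to+\infty$ and $x_k/t_k\to v$, then every $f_i(x_k)$ tends to $-\infty$.

(iii) Put $Z=s^{-1}\sum_i\bar F_i$. Then $Z|x|^d\one$ is the orthogonal projection of $F$ on a line. Take $m^\flat=m(F-Z|x|^d\one)$.
\qed

Since $s^{-1/2}\sum_iF_i$ is a Kostlan form, (F4) gives, uniformly in $s$,
\begin{equation}\label{kup}
\sqrt s\,\kappa\le(E_d+o(1))\sqrt n .
\end{equation}
We need two further estimates of the typical margin. Let $\Phi$ be the standard normal distribution function and $J(\tau)=-\log\Phi(-\tau)$.

\begin{lemma}\label{net}
Given $\tau\ge0$, $\varepsilon>0$ and $A\ge1$, there is $t\in(0,1)$, independent of $d,n,s$, with the following property. If $\ell=\log(3\sqrt d/t)$ and $s\ge n\ell/A$, then
$$\Prob(m(F)\le-\tau)\le e^{-n\ell}+e^{n\ell-s(J(\tau)-\varepsilon)}.$$
\end{lemma}
{\it Proof}
Take a $t/\sqrt d$-net of $S$ with at most $e^{n\ell}$ points, and let $x$ be one of them. Consider the process $\langle a,F(y)-F(x)\rangle$, where $|a|=1$, $y\in S$ and $|y-x|\le t/\sqrt d$. Its variance is at most $t^2$, and its increments have variance at most $2d|y-y'|^2+2t^2|a-a'|^2$. By the Sudakov--Fernique inequality \cite{Ver}, its supremum has mean at most $\sqrt2\,t(\sqrt n+\sqrt s)$. By (F1), outside an event of probability $e^{-n\ell}$, all these suprema are at most
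$$\sqrt2\,t(\sqrt n+\sqrt s)+2t\sqrt{n\ell}\le5t\sqrt{As}.$$
If moreover $m(F)\le-\tau$, some net point has $|(F(x)+\tau\one)_+|^2\le25t^2As$. For fixed $x$ and any $\lambda>0$, this has probability at most
$$e^{25\lambda t^2As}\big(\E e^{-\lambda(\xi+\tau)_+^2}\big)^s,\qquad\xi\sim N(0,1).$$
The expectation tends to $\Phi(-\tau)$ as $\lambda\to\infty$. Choose $\lambda$ large and then $t$ small.
\qed

\begin{lemma}\label{second}
Let
$$c_d=\inf_{0<t<1}\frac{1+t^d}{4t^d}\log\frac1{1-t^2}.$$
Fix $\varepsilon\in(0,1)$ and $\tau\ge0$. If $sJ(\tau)\le(1-\varepsilon)c_dn$, then $m(F)\le-\tau$ with high probability. Moreover $c_d\ge3/4$, and $c_d\ge(\frac12-o(1))\log d$ as $d\to\infty$.
\end{lemma}
{\it Proof}
Let $V=\sigma\{x:F(x)\le-\tau\one\}$, so that $\E V=e^{-sJ(\tau)}$. Let $\omega_n(t)$, a multiple of $(1-t^2)^{(n-3)/2}$, be the density of $\langle x,y\rangle$ under $\sigma\otimes\sigma$. By (F3),
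$$\frac{\E V^2}{(\E V)^2}\le\int_{-1}^1\exp\Big(\frac{2sJ(\tau)t^d}{1+t^d}\Big)\omega_n(t)\,dt .$$
The exponential is at most $(1-t^2)^{-(1-\varepsilon)n/2}$. After the substitution $t=z/\sqrt n$ it tends to $1$ for each $z$, because $d\ge4$. By dominated convergence the integral tends to $1$. Hence $\Prob(V>0)\to1$.

Put $w=t^2$. Since $t^d\le w^2$ and $\log\frac1{1-w}\ge\frac{2w}{2-w}$, the expression defining $c_d$ is at least $\frac{1+w^2}{2w(2-w)}$. This is at least $3/4$, because $5w^2-6w+2>0$. Now fix $\delta\in(0,1)$. If $1-t^2\le d^{\delta-1}$, the expression is at least $\frac{1-\delta}2\log d$. Otherwise it is at least $t^{2-d}/4\ge\frac14\exp(\frac12(d-2)d^{\delta-1})$, which exceeds $\log d$ for large $d$.
\qed

The probability $p(n,s)$ is nondecreasing in $s$. Define the \emph{critical number of objectives}
$$s_c=s_c(n)=\min\{s:p(n,s)\ge1/2\}.$$
Apply both lemmas with $\tau=0$, and note that $1.07\log2<3/4$. We obtain a constant $C_0$, which we may take as large as we wish, such that for large $n$
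\begin{equation}\label{sc}
1.06\,n\le s_c\le C_0n/3 .
\end{equation}

\section{Stability of Common Descent Directions}

In this section $s\le C_0n$, and
$$\eta=(\log n)^{-2},\qquad\rho=\sqrt{1-\eta^2},\qquad\vartheta=n^{-d/4-1/200}.$$

\subsection{A chaos estimate}

Let $\Psi:\R^s\to\R$ be a $C^1$ function with $|\nabla\Psi|\le n^{7/8}$. For $G\in\HH_d^s$ let $\mu_G$ be the probability measure on $S$ proportional to $e^{-\Psi(G(x))}d\sigma(x)$. For standard Gaussian $G,G'\in\HH_d^s$ with correlation $r\in[0,1]$, and for even $k\ge2$, put
$$\varphi_k(r)=\E\iint\langle x,y\rangle^k\,d\mu_G(x)\,d\mu_{G'}(y).$$

\begin{lemma}\label{chaos}
For large $n$, uniformly in $\Psi$, we have $\varphi_k(\rho^2)\le2\beta_k$ for all even $k\le n^{1/50}$.
\end{lemma}
{\it Proof}
Let $M(G)=\int x^{\otimes k}d\mu_G$, so that $\varphi_k(r)=\E\langle M(G),M(G')\rangle$. The Hermite expansion of $M$ shows that $\varphi_k$ is a power series in $r$ with nonnegative coefficients. Also $\varphi_k(1)\le1$, and $\varphi_k(0)=\beta_k$ because $\E\mu_G=\sigma$ by invariance. So $\varphi_k$ is nondecreasing, and H\"older's inequality gives
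\begin{equation}\label{logconv}
\varphi_k(e^{-\theta t})\le\varphi_k(e^{-t})^\theta\qquad(t>0,\ 0<\theta<1).
\end{equation}

The same expansion gives $\varphi_k'(r)=\E\langle DM(G),DM(G')\rangle$. This equals
$$\E\iint\big\langle x^{\otimes k}-M(G),\,y^{\otimes k}-M(G')\big\rangle\,
\big\langle\nabla\Psi(G(x)),\nabla\Psi(G'(y))\big\rangle\,\langle x,y\rangle^d\,d\mu_G\,d\mu_{G'}.$$
Introduce further independent samples $x'\sim\mu_G$ and $y'\sim\mu_{G'}$. The first bracket is the average over $x',y'$ of
$$\langle x,y\rangle^k-\langle x',y\rangle^k-\langle x,y'\rangle^k+\langle x',y'\rangle^k.$$
The four inner products have the same law. By H\"older's inequality, $\varphi_k'\le4n^{7/4}\varphi_{k+d}\le\Lambda\varphi_{k+d}$ with $\Lambda=n^{9/5}$. Integrating and iterating, we get for every integer $q\ge1$
\begin{equation}\label{iter}
\varphi_k(r)\le\sum_{j<q}(\Lambda r)^j\beta_{k+jd}+(\Lambda r)^q\varphi_{k+qd}(r).
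\end{equation}

Say that $\mathcal P(t,N)$ holds if $\varphi_k(e^{-t})\le2\beta_k$ for all even $k\le N$. Taking $r=n^{-2}$ and $q\to\infty$ in \eqref{iter} gives $\mathcal P(2\log n,N_0)$ with $N_0=n^{1/40}$. We claim that for $N\le N_0$ and $\theta=19/20$,
\begin{equation}\label{step}
\mathcal P(t,N)\quad\Longrightarrow\quad\mathcal P\big(\theta t,\,N/(1+20d)\big).
\end{equation}

Put $u=(N_0/n)^{1/2}=n^{-39/80}$. For $k\le N_0$, each factor in \eqref{beta} lies between $1/n$ and $u^2$. Let $k\le N/(1+20d)$ be even and take $q=20k$, so that $k+qd\le N$. With $r=e^{-\theta t}$, the sum in \eqref{iter} is at most $\beta_k\sum_j(\Lambda u^4)^j\le\frac32\beta_k$. By \eqref{logconv} and $\mathcal P(t,N)$, the last term is at most
$$\Lambda^q(2\beta_{k+qd})^\theta\le2(\Lambda u^{4\theta})^q\le2n^{-q/20}=2n^{-k}\le\tfrac12\beta_k .$$
This proves \eqref{step}.

After $O(\log\log n)$ applications of \eqref{step} we have $t\le\eta^2$. Meanwhile $N$ has decreased only by a power of $\log n$, so $N\ge n^{1/50}$. Since $\rho^2\le e^{-\eta^2}$, the lemma follows.
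\qed

Let $N$ be the largest even integer not exceeding $n^{1/50}$. We call a probability measure $\nu$ on $S$ \emph{spread} if $\iint\langle x,y\rangle^Nd\nu\,d\nu\le8\beta_N$. Under such a measure every form is close to its spherical mean at most points.

\begin{lemma}\label{osc}
If $\nu$ is spread and $H\in\HH_d$, then
$$\nu\Big\{x:\sup_{|y-x|\le n^{-1/3}}|H(y)-\bar H|>\vartheta\|H\|\Big\}\le Cn^{-2},$$
where $y$ ranges over $\R^n$.
\end{lemma}
{\it Proof}
Put $k=200$; all degrees below are bounded in terms of $d$. By \eqref{FH},
$$\|\nu_l\|_2^2\le8\beta_N/\lambda_{N,l}\le C(n/N)^{l/2}$$
for even $l$. Also $\lambda_{e,l}\le Cn^{-(e+l)/2}$. Expanding in harmonics, we obtain for $P\in\HH_e$ with $e$ even
\begin{equation}\label{two}
\Big|\int P\,d\nu\Big|\le C(n/N)^{e/4}\|P\|_2,\qquad\Big|\int P\,d\nu\Big|\le Cn^{-e/4}\|P\|.
\end{equation}

On $S$ we have $H-\bar H=H_2+H_4+\dots+H_d$, with $\|H_l\|_2\le Cn^{-(d+l)/4}\|H\|$. Apply the first bound in \eqref{two} to $H_l^{2k}$ and use (F3). This gives
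$$\|H_l\|_{L^{2k}(\nu)}\le C(n/N)^{l/4}\|H_l\|_2\le Cn^{-d/4}N^{-l/4}\|H\|\le Cn^{-d/4-1/100}\|H\|.$$

For $1\le j\le d$, let $Q_j(x)$ be the squared Frobenius norm of the contraction of $H$ with $x^{\otimes(d-j)}$. It is a form of degree $2(d-j)$ with $\|Q_j\|\le\|H\|^2$. The second bound in \eqref{two}, applied to $Q_j^k$, gives
$$\|Q_j^{1/2}\|_{L^{2k}(\nu)}\le Cn^{-(d-j)/4}\|H\|.$$
For $|y-x|\le n^{-1/3}$, Taylor's formula gives
$$|H(y)-H(x)|\le\sum_{j=1}^d\binom dj n^{-j/3}Q_j(x)^{1/2}.$$
The right side has $L^{2k}(\nu)$ norm at most $Cn^{-d/4-1/12}\|H\|$. So the supremum in the statement has $L^{2k}(\nu)$ norm at most $Cn^{-1/200}\vartheta\|H\|$. Markov's inequality completes the proof.
\qed

\subsection{Perturbations that depend on the instance}

For $h\in\R^s$ put
$$D_h(F)=\min_{x\in S}|(F(x)+h)_+|.$$
This is a $1$-Lipschitz function of $F$. We call $h$ \emph{admissible} if $D_h(F)\le\log n$ with probability at least $1-1/n$.

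\begin{proposition}\label{robust}
For large $n$ and every admissible $h\in\R^s_+$, there is a compact set $\mathcal G_h\subset\HH_d^s$ of probability at least $1/2$ with the following property. If $G\in\mathcal G_h$ and $H\in\HH_d^s$ satisfies
\begin{equation}\label{budget}
\bar H_i+\vartheta\|H_i\|+2/\log n\le\rho h_i,\qquad i=1,\dots,s,
\end{equation}
then $m(G+H)<0$.
\end{proposition}
{\it Proof}
Take $\Psi(y)=n^{7/8}(1+|(y+h)_+|^2)^{1/2}$. Let $G',W$ be independent standard Gaussian vectors in $\HH_d^s$, and put $G=\rho G'+\eta W$. Sample $X$ from $\mu_{G'}$, independently of $W$, and let $\nu_G$ be the law of $X$ given $G$. Two copies of $G'$ that are conditionally independent given $G$ have correlation $\rho^2$. By Lemma \ref{chaos} and Markov's inequality, $\nu_G$ is spread with probability at least $3/4$. The estimates below are uniform in $h$.

\emph{Step 1: $X$ nearly satisfies the inequalities.}
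With high probability, $D_h(G')\le\log n$ and (F2) holds for $G'$. Then $\Psi(G'(x))\le2n^{7/8}\log n$ on a cap of radius $n^{-1/2}$, whose measure is at least $n^{-n}$. Hence
$$\mu_{G'}\{x:|(G'(x)+h)_+|>n^{1/7}\}\le n^n\exp\big(-n^{7/8}(n^{1/7}-2\log n)\big)\to0,$$
because $7/8+1/7>1$. So $w=(G'(X)+h)_+$ satisfies $|w|\le n^{1/7}$ with high probability.

\emph{Step 2: a nearby point satisfies all of them.}
Condition on $(G',X)$. The restriction $A$ of $DW(X)$ to $X^\perp$ is an $s\times(n-1)$ matrix with independent $N(0,d)$ entries, and $W(X)\sim N(0,I_s)$. Put
$$v=-\frac{\rho}{\eta d(n-1)}A^{\mathsf T}w\in X^\perp .$$
This is an isotropic Gaussian vector whose coordinates have standard deviation at most $C|w|/(\eta n)$. With high probability the following bounds hold for all $i$:
\begin{align*}
|v|&\le C|w|/(\eta\sqrt n)\le n^{-1/3},\\
|DG'_i(X)v|&\le C|w|\sqrt{\log n}/(\eta\sqrt n)\le n^{-1/3},\\
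|\eta(Av)_i+\rho w_i|&\le C|w|\sqrt{(\log n)/n}\le n^{-1/3},\\
\eta|W_i(X)|&\le C(\log n)^{-3/2}.
\end{align*}
The second bound uses (F2). The third is Bernstein's inequality \cite{Ver}: the number $(AA^{\mathsf T}w)_i$ is a sum of $n-1$ independent products of Gaussians, each with mean $dw_i$ and subexponential norm at most $C|w|$.

By (F2) for $G$, the second order Taylor remainder of $G(X+v)$ is $O(n^{-1/6})$. Since $G'(X)\le w-h$, we obtain with high probability
$$G_i(X+v)\le\rho(w_i-h_i)-\rho w_i+1/\log n=-\rho h_i+1/\log n\qquad\text{for all }i.$$
Let $T_G$ be the set of $x\in S$ within distance $n^{-1/3}$ of some $y$ with $G(y)\le-\rho h+(\log n)^{-1}\one$. We have shown that $\E\,\nu_G(T_G)\to1$.

\emph{Step 3: the perturbation.}
With probability at least $5/8$, the measure $\nu_G$ is spread and $\nu_G(T_G)\ge1/2$. Let $\mathcal G_h$ be a compact subset of this event of probability at least $1/2$. Take $G\in\mathcal G_h$ and $H$ as in \eqref{budget}. The exceptional sets of Lemma \ref{osc} for $H_1,\dots,H_s$ have total $\nu_G$-measure $O(1/n)$, so some $x\in T_G$ avoids them all. At the corresponding point $y\neq0$,
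$$G_i(y)+H_i(y)\le-\rho h_i+1/\log n+\bar H_i+\vartheta\|H_i\|<0\qquad\text{for all }i.$$
By homogeneity, $m(G+H)<0$.
\qed

\section{Existence Results for Random $\mathrm{PVOP}(K,f)$}

\subsection{An upper bound from admissible shifts}

\begin{proposition}\label{upper}
Let $s\le C_0n$ and $0<r\le2E_d\sqrt n$. Suppose that every $h\in\R^s_+$ with $|h|<r$ is admissible. Then for each $\varepsilon>0$ and large $n$,
\begin{equation}\label{repel}
\Prob\big(m(F)\ge0,\ |(\bar F)_+|\le r-\varepsilon\sqrt n\big)\le\exp(-n^{d/2+1+1/200}).
\end{equation}
Consequently $\log p(n,s)\le-r^2/(2\beta_d)+o(n^{d/2+1})$, uniformly in $s$ and $r$.
\end{proposition}
{\it Proof}
Let $\mathcal H$ be the set of $h\in\R^s_+\cap n^{-1}\mathbf Z^s$ with $|h|<r$. It has $e^{O(n\log n)}$ elements. Define
$$\mathcal G=\{G:|\bar G|\le1\text{ and }\mathrm{dist}(G,\mathcal G_h)\le n^{2/3}\text{ for all }h\in\mathcal H\}.$$
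By (F1), each distance condition fails with probability at most $\exp(-n^{4/3}/2)$. Also $\E|\bar G|^2=s\beta_d\to0$. So $\mathcal G$ has probability at least $1/2$.

Put $R=2n^{(d+2)/4+1/400}$. By (F1), it suffices for \eqref{repel} to show that $m(F)<0$ whenever
$$F=G+H,\qquad G\in\mathcal G,\qquad\|H\|\le R,\qquad|(\bar F)_+|\le r-\varepsilon\sqrt n.$$
Let $h_i$ be the number
$$\rho^{-1}\big((\bar F_i)_++|\bar G_i|+\vartheta\|H_i\|+3/\log n\big)$$
rounded up to a multiple of $1/n$. Since $\vartheta R=2n^{1/2-1/400}$ and $\rho\to1$, we have $|h|\le r-\varepsilon\sqrt n+o(\sqrt n)<r$. Thus $h\in\mathcal H$, and $G=G^0+H^0$ with $G^0\in\mathcal G_h$ and $\|H^0\|\le n^{2/3}$. Now $\bar H_i=\bar F_i-\bar G_i$, and $(\sqrt{\beta_d}+\vartheta)n^{2/3}\le1/\log n$. Hence $H+H^0$ satisfies \eqref{budget}, and Proposition \ref{robust} gives $m(F)<0$.

Finally, $\bar F\sim N(0,\beta_dI_s)$ and $s\beta_d\to0$. By (F1), for $r>2\varepsilon\sqrt n$,
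$$\Prob(|\bar F|>r-\varepsilon\sqrt n)\le\exp\big(-(r-2\varepsilon\sqrt n)^2/(2\beta_d)\big).$$
Combine this with \eqref{repel} and let $\varepsilon\to0$.
\qed

To apply this we must show that all short shifts are admissible, not only multiples of $\one$. The next lemma does so by rotating the objective space. For $y\in\R^s$ write $\bar y=s^{-1}\sum_iy_i$.

\begin{lemma}\label{rotate}
Fix $q>0$. Let $s\le C_0n$, $\tau\in\R$ and $h\in\R^s$. Suppose that with probability at least $q$ there is $x\in S$ such that $y=-F(x)$ satisfies
$$y\ge\tau\one,\qquad|(\bar y-\tau)\one+h|^2\le s\bar y^2-1 .$$
Then $h$ is admissible, provided $n\ge n_0(d,q)$.
\end{lemma}
{\it Proof}
By (F2) we may also require $|y|^2\le Cn$, with probability at least $q/2$. Let $y^\pi$ be a uniformly random permutation of such a vector $y$, and put $\xi=|y^\pi-\tau\one+h|^2-|y|^2$. The mean of $\xi$ over $\pi$ is $|(\bar y-\tau)\one+h|^2-s\bar y^2\le-1$, and $\xi\ge-Cn$. So $\xi\le0$ with probability at least $1/(Cn)$. The law of $F$ is invariant under permutations of its components. Therefore, with probability at least $cq/n$, there is $x\in S$ such that $y=-F(x)$ satisfies
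$$y\ge\tau\one,\qquad|y|^2\le Cn,\qquad|y-\tau\one+h|\le|y| .$$

Choose $t\ge0$ so that $z=y-\tau\one+h+t\one$ has $|z|=|y|$. Then $z\ge h$, and $z-y$ lies in the fixed subspace $L=\mathrm{span}\{\one,h\}$. So $z=Uy$ for an orthogonal map $U$ that fixes $L^\perp$ pointwise. Since $\dim L\le2$, these maps have a $1/n$-net of at most $Cn$ elements in the operator norm. For one element $U_0$ of the net, we thus have $D_h(U_0F)\le1$ with probability at least $cq/n^2$.

Since $U_0F$ has the law of $F$, (F1) shows that the median of $D_h(F)$ is $O(\sqrt{\log n})$. A second use of (F1) shows that $h$ is admissible.
\qed

\subsection{The probability of solvability}

\begin{theorem}\label{main}
Assume {\rm(A)}. As $n\to\infty$, uniformly in $s\ge1$,
\begin{equation}\label{formula}
\log p(n,s)=-\frac{s\,\kappa(n,s)_+^2}{2(d-1)!!}\,n^{d/2}+o(n^{d/2+1}).
\end{equation}
Moreover, if $s\le C_0n$, then conditionally on solvability $n^{-1/2}\big(|\bar F|-\sqrt s\,\kappa_+\big)\to0$ in probability.
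\end{theorem}
{\it Proof}
If $s>C_0n$, then $p(n,s)\ge1/2$ and $\kappa\le0$ by \eqref{sc}, so \eqref{formula} holds. Let $s\le C_0n$. By \eqref{kup}, the main term of \eqref{formula} equals $-s\kappa_+^2/(2\beta_d)+o(n^{d/2+1})$.

For the lower bound, use Proposition \ref{crit}(iii). We have $m(F)\ge-\kappa$ with probability $1/2$, and $Z>2\sqrt{\beta_d/s}$ with probability at most $1/4$. So $m^\flat\ge-\kappa-2\sqrt{\beta_d/s}$ with probability at least $1/4$. By independence,
$$p(n,s)\ge\tfrac14\Phi\big(-\kappa_+\sqrt{s/\beta_d}-2\big),$$
which is the required bound.

For the upper bound, put $r=\sqrt s\,\kappa-1$. We may assume that $r>0$. With probability $1/2$ there is $x\in S$ with $y=-F(x)\ge\kappa\one$. For any such $y$ and any $h$ with $|h|<r$,
$$|(\bar y-\kappa)\one+h|\le\sqrt s(\bar y-\kappa)+r=\sqrt s\,\bar y-1 .$$
Since $\sqrt s\,\bar y\ge1$, the square of the right side is at most $s\bar y^2-1$. By Lemma \ref{rotate}, $h$ is admissible. Proposition \ref{upper} now gives \eqref{formula}.

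Fix $\varepsilon>0$. By \eqref{repel}, solvability together with $|\bar F|<\sqrt s\,\kappa_+-\varepsilon\sqrt n$ has probability $o(p(n,s))$. By the Gaussian tail of $\bar F$ and \eqref{formula}, so does the event $|\bar F|>\sqrt s\,\kappa_++\varepsilon\sqrt n$.
\qed

The next theorem shows that the main term in \eqref{formula} dominates the error term throughout the subcritical range.

\begin{theorem}\label{threshold}
Assume {\rm(A)}. There are $c,C>0$, depending only on $d$, such that the following hold for every fixed $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] For large $n$ and all $s\le(1-\varepsilon)s_c$,
$$\exp(-Cn^{d/2+1})\le p(n,s)\le\exp(-c\,\varepsilon^2n^{d/2+1}).$$
\item[(ii)] If $s\ge(1+\varepsilon)s_c$, then $p(n,s)\to1$.
\end{itemize}
\end{theorem}
{\it Proof}
The lower bound in (i) follows from \eqref{formula} and \eqref{kup}. For the rest we prove the following claim. Fix $q>0$, and suppose that
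$$1.05\,n\le s'\le C_0n,\qquad p(n,s')\le1-q,\qquad s\le(1-\varepsilon/2)s'.$$
Then the upper bound in (i) holds for $p(n,s)$ when $n$ is large.

Let $F$ have $s'$ components. We first show that for some $c_0>0$, with high probability, $\sum_i|F_i(x)|\ge c_0s'$ for all $x\in S$. If this fails and (F2) holds, some point $x$ of a fixed $c_0$-net has $\sum_i|F_i(x)|\le Cc_0s'$. By the volume of the $\ell^1$ ball, this has probability at most $(3/c_0)^n(C'c_0)^{s'}$. That tends to zero for small $c_0$, because $s'\ge1.05\,n$.

So with probability at least $q/2$ there is $x\in S$ with $y=-F(x)\ge0$ and $c_0\le\bar y\le C$. Put $k=s'-s\ge\varepsilon n/2$. Given $h\in\R^s_+$ with $|h|<c_1\varepsilon\sqrt n$, let $\tilde h=(h,-c_0,\dots,-c_0)\in\R^{s'}$. Then
$$|\bar y\one+\tilde h|^2-s'\bar y^2\le2C\sqrt s\,|h|+|h|^2-c_0^2k\le-1$$
for large $n$, if $c_1=c_1(d)$ is small. By Lemma \ref{rotate} with $\tau=0$, the vector $\tilde h$ is admissible. Dropping the last $k$ components shows that $h$ is admissible for $s$ objectives. Proposition \ref{upper} with $r=c_1\varepsilon\sqrt n$ proves the claim.

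For (i), take $s'=s_c-1$ and $q=1/2$, using \eqref{sc}. For (ii), it suffices to consider $s'=\lceil(1+\varepsilon)s_c\rceil$. If $p(n,s')\le1-q$ along a subsequence, the claim applies to $s=s_c$ and contradicts $p(n,s_c)\ge1/2$.
\qed

\section{Explicit Rates and Comparison with Regularity}

\begin{theorem}\label{explicit}
Assume {\rm(A)}.
\begin{itemize}
\item[(i)] If $s=o(n)$, then
$$\log p(n,s)=-\Big(\frac{E_d^2}{2(d-1)!!}+o(1)\Big)n^{d/2+1}.$$
\item[(ii)] Fix $a\in(0,\frac1{2\log2})$ and define $\tau(a)>0$ by $\Phi(-\tau(a))=e^{-1/(2a)}$. Let $s=\lfloor an\log d\rfloor$. Then, as $d\to\infty$ through even values,
$$\limsup_{n\to\infty}\bigg|\frac{2(d-1)!!\,\log p(n,s)}{n^{d/2+1}\log d}+a\,\tau(a)^2\bigg|\longrightarrow0 .$$
\end{itemize}
\end{theorem}
{\it Proof}
(i) By \eqref{formula} and \eqref{kup}, it suffices to show that $\sqrt s\,\kappa\ge(E_d-o(1))\sqrt n$. Write $F=G\,\one/\sqrt s+F^\perp$ with $F^\perp$ orthogonal to $\one$. Then $G$ is a Kostlan form, and $F^\perp$ consists of $s-1$ Kostlan forms independent of $G$. Let $x$ minimize $G$ on $S$, and let $B$ be the restriction of $DF^\perp(x)$ to $x^\perp$.

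Given $G$, the vector $F^\perp(x)$ is standard Gaussian, and $B$ is an $(s-1)\times(n-1)$ matrix with independent $N(0,d)$ entries. With high probability, $|F^\perp(x)|\le\sqrt s+\log n$, and $B$ has a right inverse $B^+$ of norm at most $n^{-1/2}$; see \cite{Ver}. Put $\delta=2(\sqrt s+\log n)/\sqrt n=o(1)$. By (F2), the map
$$v\mapsto-B^+\big(F^\perp(x+v)-Bv\big)$$
sends the ball of radius $\delta$ in $x^\perp$ into the ball of radius $\delta/2+C\delta^2\le\delta$. By Brouwer's theorem it has a fixed point $v$, and then $F^\perp(x+v)=0$. At $y=(x+v)/|x+v|$, (F2) and (F4) give
$$F_i(y)=G(y)/\sqrt s=-(E_d+o(1))\sqrt{n/s}\qquad\text{for all }i.$$

(ii) Let $0<\tau_1<\tau(a)<\tau_2$, so that $aJ(\tau_1)<1/2<aJ(\tau_2)$. For large $d$, Lemma \ref{second} gives $\kappa\ge\tau_1$ for large $n$. Next apply Lemma \ref{net} with $\tau=\tau_2$, $A=\max\{1,1/a\}$, and $\varepsilon$ so small that $a(J(\tau_2)-\varepsilon)>1/2$. Since $\ell=\frac12\log d+O(1)$, it gives $\kappa\le\tau_2$ for large $d$ and $n$. Now use \eqref{formula}.
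\qed

\begin{example}
Let $d=4$, so that $E_4\approx1.794$, and let $K=\R^n$ or $K=\mathbf Z^n$. For every $s=o(n)$, the problem is solvable with probability $\exp(-(\gamma+o(1))n^3)$, where $\gamma=E_4^2/6\approx0.536$. Thus $n/\log n$ objectives give the same exponential rate as one objective. By Theorem \ref{threshold} and \eqref{sc}, the order $n^3$ persists at least up to $s=n$.
\end{example}

The existence criteria of \cite[Theorem 5.1]{LHF} force at least one leading form to be nonnegative on $K_\infty$; see also \cite[Theorem 3.1]{LHF}. One of them asks only that some $F_i$ be positive on $K_\infty\setminus\{0\}$. For $s=o(n)$, Theorem \ref{explicit}(i) shows that this criterion has the same exponential rate as solvability. Nevertheless, these criteria cover a vanishing fraction of the solvable vector problems.

\begin{corollary}\label{typical}
Assume {\rm(A)} and $2\le s\le C_0n$. Conditionally on solvability, the following holds with probability tending to one: every $F_i$ takes negative values on $K_\infty$, every $f_i$ is unbounded from below on $K$, and $SOL^s(K,f)$ is unbounded.
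\end{corollary}
{\it Proof}
For a unit vector $a\in\R^s_+$, let $\mathcal A_a$ be the event that $\langle a,F\rangle>0$ on $S$. It has probability $p(n,1)$, and it implies $m(F)>0$. Fix an integer $L$, put $\theta_l=l\pi/(2L+2)$, and consider the $L(s-1)$ vectors
$$\cos\theta_l\,e_1+\sin\theta_l\,e_j,\qquad1\le l\le L,\quad2\le j\le s.$$
Any two of them, $a\ne b$, satisfy $\langle a,b\rangle\le\cos\theta_1<1$.

For one objective, \eqref{repel} holds with $r=\kappa(n,1)-1=(E_d+o(1))\sqrt n$, by the proof of Theorem \ref{main}. Apply it to $\langle a,F\rangle$ and to $\langle b,F\rangle$. For each $\varepsilon>0$,
$$\Prob(\mathcal A_a\cap\mathcal A_b)\le2e^{-n^{d/2+1+1/200}}+\Prob\big(\langle a+b,\bar F\rangle\ge2(E_d-\varepsilon)\sqrt n\big).$$
The last probability is at most $\exp\big(-(E_d-\varepsilon)^2n/((1+\cos\theta_1)\beta_d)\big)$. For small $\varepsilon$, the right side is therefore $o(p(n,1)/n^2)$ by Theorem \ref{explicit}(i). Bonferroni's inequality gives
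$$p(n,s)\ge(1-o(1))L(s-1)\,p(n,1).$$
On the other hand, some $F_i$ is nonnegative on $S$ with probability at most $s\,p(n,1)$. Given solvability, this event has probability at most $2/L+o(1)$, and $L$ is arbitrary.

If $F_i$ takes a negative value, it does so on $K_\infty$, and $f_i$ is unbounded from below on $K$. By Proposition \ref{crit}(i), $f_i$ is then unbounded from below on $SOL^s(K,f)$, so this set is unbounded.
\qed

\section{Conclusion}

For Kostlan leading terms of a common even degree $d\ge4$, and for constraint sets whose asymptotic cone contains every direction up to sign, we have expressed the probability of solvability through the typical regularity margin, uniformly in the number of objectives. Below the critical number of objectives, solvability has logarithmic cost of order $n^{d/2+1}$. With two or more objectives, it typically comes from trade-offs between objectives that are all unbounded from below.

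We have not shown that $\kappa(n,\lfloor\alpha n\rfloor)$ or $s_c(n)/n$ converges for fixed $d$; Theorems \ref{main} and \ref{threshold} do not require this. Quadratic objectives, odd or unequal degrees, and smaller asymptotic cones such as $\R^n_+$ are not covered.

\end{document}
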